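# Changes of Variables in Radon-Domain Native Spaces: Rigidity and the Exact Loss of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unser's Radon-domain regularizers connect kernel methods ($p=2$) with shallow neural networks ($p=1$) through a scale of native Banach spaces. For the Bessel operator or fractional Laplacian of order $\gamma$, the space at $p=2$ is locally invariant under every smooth change of variables. We determine how much of this invariance survives for $p<2$ in dimension $d\ge2$. First, we prove that the only bijections of $\mathbb R^d$ that preserve the space are affine if and only if $p=1$ or $\gamma\ge 2-d(1-1/p)$. No regularity is assumed of the bijection. Second, we show that the critical loss of regularity under a smooth diffeomorphism is $r(1/p-1/2)$ derivatives, where $r$ is the largest number of nonzero principal curvatures of the preimage of a hyperplane. The upper bound rests on an estimate for oscillatory integrals with degenerate Hessian that dispenses, up to the endpoint, with the factorization condition of Seeger, Sogge, and Stein.

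## 1 Introduction

Shallow ReLU networks solve learning problems that are regularized by a total variation in the Radon domain [11, 12]. Unser [17] placed this result in a family of problems with regularizer $\|\mathrm{KRL}f\|_{L_p}$, where $\mathrm L$ is an isotropic operator, $\mathrm R$ is the Radon transform, and $\mathrm K$ is the ramp filter. His representer theorem yields radial-basis functions for $p=2$, neural networks for $p=1$, and an intermediate model for $1<p<2$.

At the kernel end, the native space of a Laplacian-type operator is locally a Sobolev space. It therefore does not depend on the smooth coordinates in which the inputs are expressed. This is what allows one to transfer it to a manifold, or to compose it with a smooth invertible feature map. It is natural to ask how far toward $p=1$ this property extends.

Three lines of earlier work bear on the question. For ReLU networks, E and Wojtowytsch [5] proved that a $C^1$ diffeomorphism preserving Barron space is affine. This parallels the Beurling–Helson theorem [2], whose $L_p$ versions for the Fourier transform are due to Lebedev and Olevskii [8, 9]. For $p>1$, He and Tian [7] placed the Radon-domain spaces of ReLU$^k$ networks between two Sobolev spaces, which bounds the loss of regularity but does not decide whether there is one. Finally, Seeger, Sogge, and Stein [15] showed that a Fourier integral operator loses at most $(d-1)|1/p-1/2|$ derivatives. They lowered $d-1$ to the rank of the relevant Hessian under a *smooth factorization condition*, which can fail where that rank drops. Ruzhansky [14] treats this failure and the sharpness of the exponents.

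Our contributions are the following.

1. **A sharp rigidity theorem** (Theorem 1). It applies to arbitrary bijections, to all $\gamma>1$, and to the whole range $1\le p\le2$ of [17]. For the Laplacian, the symmetries of $\mathbb R^d$ reduce to the affine maps as soon as $p<2$.
2. **An example at the threshold.** For $p>1$ and $\gamma<2-d(1-1/p)$, the piecewise-linear layer $x\mapsto x+|x_1|e_d$ preserves the native space.
3. **The exact loss exponent of every smooth diffeomorphism** (Theorem 2). The lower bound, and the upper bound for full or constant rank, are what [14, 15] predict. The new case is that of variable rank.
4. **An oscillatory-integral bound under a rank condition alone** (Theorem 3). To our knowledge, this bound was previously available only under additional structure such as smooth factorization.

We do not settle the endpoint case of Theorem 2.

Section 2 defines the spaces, and Section 3 collects the Radon-domain estimates. Section 4 states and proves the main theorems. The supporting results on which they rely are proved in Section 5.

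## 2 Mathematical Preliminaries

### 2.1 Notations

Throughout, $d\ge2$, $1\le p\le2$, and $1/p+1/q=1$. We write $x=(x',x_d)$, $\langle k\rangle=(1+|k|^2)^{1/2}$, and $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$. The Schwartz space is $\mathcal S$.

Hyperplanes $\{\xi\cdot x=t\}$ are indexed by $(t,\xi)\in\mathbb R\times\mathbb S^{d-1}$. The Radon transform $\mathrm Rf(\cdot,\xi)$ has Fourier transform $\omega\mapsto\hat f(\omega\xi)$, and its adjoint is $\mathrm R^*W(x)=\int W(\xi\cdot x,\xi)\,d\xi$. The filter $\mathrm K$ has response $|\omega|^{d-1}/(2(2\pi)^{d-1})$, so that $\mathrm R^*\mathrm{KR}=\mathrm{Id}$. The operator $\mathrm L_\gamma=(1-\Delta)^{\gamma/2}$ acts in $x$ or in $t$ according to context. Convolution in $t$ is denoted by $\circledast$.

We use one elementary fact several times.

**(M)** If $m$ differs from a constant by an element of $H^1(\mathbb R)$, then $m$ is the Fourier transform of a finite measure.

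### 2.2 Native Spaces

For $\gamma>1$, let $\rho_\gamma\in L_1\cap C_0$ have Fourier transform $\langle\omega\rangle^{-\gamma}$. The native space $\mathcal X_p^\gamma$ of $\mathrm L_\gamma$ consists of the functions $f=\mathrm R^*(\rho_\gamma\circledast w)$, where $w$ is an even $L_p$ function, or an even finite measure if $p=1$. The density $w=\mathrm{KRL}_\gamma f$ is unique, and $\|f\|_{\gamma,p}=\|w\|_p$ makes $\mathcal X_p^\gamma$ a dual Banach space with weak\*-continuous point evaluations [17].

By Hölder's inequality,

$$|\langle f,g\rangle|\le\|f\|_{\gamma,p}\,\|g\|^*_{\gamma,q},\qquad \|g\|^*_{\gamma,q}:=\|\mathrm{RL}_{-\gamma}g\|_q .\tag{1}$$

Since $\mathrm R^*$ annihilates odd functions,

$$\|\mathrm R^*W\|_{\gamma,p}\le\|\mathrm L_\gamma W\|_p,\tag{2}$$

with equality for even $W$. Plancherel's theorem gives

$$\|f\|_{\gamma,2}^2=c\int|k|^{d-1}\langle k\rangle^{2\gamma}|\hat f|^2dk,\qquad (\|g\|^*_{\gamma,2})^2=c'\int|k|^{1-d}\langle k\rangle^{-2\gamma}|\hat g|^2dk.\tag{3}$$

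**Proposition 1 (Basic properties).**

1. There are continuous embeddings $\mathcal S\subset\mathcal X_p^\gamma\subset C_b(\mathbb R^d)$.
2. Invertible affine maps act boundedly on $\mathcal X_p^\gamma$.
3. The space $\mathcal X_p^\gamma$ and the native space of $(-\Delta)^{\gamma/2}$ in [17] have the same restrictions to any ball. For $p=2$, these are the restrictions of $H^{\gamma+(d-1)/2}$.

*Proof.* For $f\in\mathcal S$, the function $\mathrm{KRL}_\gamma f$ is $O(\langle t\rangle^{-2})$. Together with $\rho_\gamma\in L_1\cap C_0$, this gives Item 1.

If $f=\mathrm R^*W$, then $f(Ax+c)=\int W(|A^{\mathsf T}\xi|\,\tilde\xi\cdot x+\xi\cdot c,\xi)\,d\xi$, where $\xi\mapsto\tilde\xi=A^{\mathsf T}\xi/|A^{\mathsf T}\xi|$ is a diffeomorphism of the sphere. Item 2 follows from (2) and from (M) applied to $\langle\kappa\omega\rangle^\gamma/\langle\omega\rangle^\gamma$ with $\kappa\asymp1$.

For Item 3, split $f$ with a smooth radial frequency cutoff $\zeta$ equal to 1 near the origin. The low-frequency part is smooth, so on a ball it agrees with a test function, which lies in all the spaces concerned. For the high-frequency part, apply (M) to $(1-\zeta)(\langle\omega\rangle/|\omega|)^{\pm\gamma}$, and use (3) when $p=2$. ∎

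Item 3 shows that Theorems 1 and 2 also hold for fractional Laplacians. ReLU networks correspond to $(\gamma,p)=(2,1)$.

### 2.3 Admissible Changes of Variables

Let $U,V\subset\mathbb R^d$ be open and connected.

**Definition 1 (Symmetries).** A map $\Phi:U\to V$ *operates from $\mathcal X_p^\gamma$ to $\mathcal X_p^\beta$* if, for every $f\in\mathcal X_p^\gamma$ and every ball $B\Subset U$, the function $f\circ\Phi$ agrees on $B$ with some $\tilde f\in\mathcal X_p^\beta$. A bijection is a *symmetry* of $\mathcal X_p^\gamma$ if it and its inverse operate from $\mathcal X_p^\gamma$ to itself.

The closed graph theorem, applied to the quotient space of restrictions to $B$, lets us take $\|\tilde f\|_{\beta,p}\le C_B\|f\|_{\gamma,p}$. By (1),

$$|\langle f\circ\Phi,g\rangle|\le C_B\|f\|_{\gamma,p}\,\|g\|^*_{\beta,q}\qquad(g\in C_c^\infty(B)).\tag{4}$$

**Definition 2 (Curvature rank).** For a $C^\infty$ diffeomorphism $\Phi:U\to V$, the *curvature rank* $r(\Phi)$ is the largest number of nonzero principal curvatures of $\Phi^{-1}(H)$ at a point, over all points and all hyperplanes $H$.

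A *projective* map is an invertible map $x\mapsto(Ax+c)/\ell(x)$ with $\ell$ affine. We use the local fundamental theorem of projective geometry [16].

**(P)** A continuous injection of a ball of $\mathbb R^d$ into $\mathbb R^d$, $d\ge2$, that sends every chord into a line is projective.

## 3 Radon Transform

### 3.1 Slope Coordinates

For a function $F(a,s)$ on $\mathbb R^{d-1}\times\mathbb R$, set

$$\mathrm SF(x)=\int F(a,x_d-a\cdot x')\,da=\frac1{2\pi}\int\hat F(\tau x',\tau)e^{i\tau x_d}d\tau .\tag{5}$$

Parametrize the upper hemisphere by $\xi=(-a,1)/\langle a\rangle$, so that $d\xi=\langle a\rangle^{-d}da$. Then $\mathrm SF=\mathrm R^*W$, where

$$W(t,\xi)=\langle a\rangle^dF(a,\langle a\rangle t)\tag{6}$$

on that hemisphere and $W=0$ on the other. Every member of $\mathcal X_p^\gamma$ has this form. For $p>1$, a change of variables and Mikhlin's theorem give

$$\|\mathrm SF\|_{\gamma,p}\asymp\sum_{\nu\in\{0,\gamma\}}\big\|\langle a\rangle^{\kappa_\nu}|D_s|^\nu F\big\|_{L_p(da\,ds)},\qquad\kappa_\nu=\nu+d-\frac{d+1}p.\tag{7}$$

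### 3.2 Dyadic Decomposition

A smooth dyadic partition of the frequency axis gives $\rho_\gamma=\sum_{\lambda=1,2,4,\dots}\psi_\lambda$. Here $\psi_1$ is a bandlimited Schwartz function. For $\lambda\ge2$, we have $\psi_\lambda(t)=\lambda^{1-\gamma}u^{(\lambda)}(\lambda t)$, where the $u^{(\lambda)}$ are bounded in $\mathcal S(\mathbb R)$ and have spectrum in $\frac12\le|\omega|\le2$. Put $f_\lambda=\mathrm R^*(\psi_\lambda\circledast w)$. The series $\sum f_\lambda$ converges uniformly to $f$.

**Lemma 1 (Regularity of the gradient).** If $p>1$, $\gamma\ge2-d/q$, and $f\in\mathcal X_p^\gamma$, then on every ball $B$,

$$\|\nabla f(\cdot+h)-\nabla f\|_{L_p(B)}^p=o(|h|)\quad\text{as }h\to0.$$

*Proof.* We have $\|\mathrm R^*W\|_{L_1(B)}\le C\|W\|_1$. If $W$ has spectrum in $|\omega|\ge\lambda/2$, we also have $\|\mathrm R^*W\|_2\le C\lambda^{-(d-1)/2}\|W\|_2$. Interpolation yields

$$\|\nabla^jf_\lambda\|_{L_p(B)}\le C\lambda^{j-\gamma-(d-1)/q}\|w\|_p\le C\lambda^{j-1-1/p}\|w\|_p\qquad(j=1,2).$$

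Applying this on a larger ball, we find

$$\|\nabla f(\cdot+h)-\nabla f\|_{L_p(B)}\le C\sum_\lambda\lambda^{-1/p}\min(1,\lambda|h|)\,\|w\|_p\le C|h|^{1/p}\|w\|_p.$$

The left side is $O(|h|)$ when $w$ is bandlimited in $t$, and such $w$ are dense in $L_p$. ∎

### 3.3 Specific Radon Transforms

Fix nonzero real functions $v\in\mathcal S(\mathbb R^{d-1})$ and $u\in\mathcal S(\mathbb R)$ with $v(0)=1$ and with spectra in $|k'|\le1$ and $1\le|\omega|\le2$, respectively. Define $u_\delta(y)=v(\delta y')u(y_d)$.

**Lemma 2 (Wave packets).** Let $0<\varepsilon,\delta\le1$ and $g(z)=u_\delta(A(z-x)/\varepsilon)$. Then $\mathrm{KRL}_\gamma g$ and $\mathrm{RL}_{-\gamma}g$ vanish unless $\xi$ is within angle $C\delta$ of $\pm A^{\mathsf T}e_d$, and

$$\varepsilon^{\gamma}|\mathrm{KRL}_\gamma g|+\varepsilon^{1-d-\gamma}|\mathrm{RL}_{-\gamma}g|\le C\delta^{1-d}\big(1+|t-\xi\cdot x|/\varepsilon\big)^{-2}.$$

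The constant is uniform when $A$ and $A^{-1}$ are bounded.

*Proof.* With $n=A^{-\mathsf T}\xi$,

$$\hat g(\omega\xi)=\varepsilon^d\delta^{1-d}|\det A|^{-1}\,\hat v(\varepsilon\omega n'/\delta)\,\hat u(\varepsilon\omega n_d)\,e^{-i\omega\xi\cdot x}.$$

This vanishes unless $|n'|\le\delta|n_d|$ and $|\omega|\asymp1/\varepsilon$. Multiply by the relevant frequency response and integrate by parts twice in $\omega$. ∎

Next, let $h\in C^\infty(\Omega)$ with $\Omega\subset\mathbb R^{d-1}$ open, and let $\chi\in C_c^\infty(\Omega\times\mathbb R)$. Suppose that $\varphi(x)=m(x)(x_d-h(x'))$ near the support of $\chi$, with $m$ smooth and nonvanishing.

**Lemma 3 (Bent ridges).** Let $\beta>1$, $\lambda\ge1$, $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, and $g_\lambda=\chi\,\psi(\lambda\varphi)$.

1. If $\operatorname{rank}D^2h\le r$ on $\Omega$, then $\|g_\lambda\|_{\beta,1}\le C_\eta\lambda^{\beta-1+r/2+\eta}$ for every $\eta>0$. The constant is uniform over $C^\infty$-bounded families of $h,m,1/m,\chi,\hat\psi$ with fixed supports.
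2. If $\operatorname{rank}D^2h(x_0')=r$ and $\chi$ is supported sufficiently near $(x_0',h(x_0'))$, then $\|g_\lambda\|^*_{\beta,q}\le C\lambda^{-\beta-d/q-r(1/p-1/2)}$.

*Proof.* Put $z=x_d-h(x')$. Then

$$g_\lambda=\int\frac{\chi\,\hat\psi(\tau/m)}{2\pi|m|}\,e^{i\lambda\tau z}d\tau.$$

Expand the amplitude in $z$ to order $J$, write $z^je^{i\lambda\tau z}=(i\lambda)^{-j}\partial_\tau^je^{i\lambda\tau z}$, and integrate by parts. This gives a main term

$$g^0(x)=\int\alpha(x',\tau)e^{i\lambda\tau(x_d-h(x'))}d\tau,$$

where $\alpha$ is bounded in $C_c^\infty(\Omega\times(\mathbb R\setminus\{0\}))$ uniformly in $\lambda$. The remainder has compact support in $x'$, and its derivatives of order $j$ are $O(\lambda^{j-J}\langle z\rangle^{-M})$ for every $M$. Both norms in the lemma are continuous on $\mathcal S$. For large $J$, it is therefore enough to estimate $g^0$.

*Item 1.* By (5), $g^0=\mathrm SF$ with $\hat F(\theta)=2\pi\lambda^{-1}b(\theta/\lambda)e^{-i\phi(\theta)}$, where

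$$b(\theta)=\alpha(\theta'/\theta_d,\theta_d),\qquad\phi(\theta)=\theta_d\,h(\theta'/\theta_d).$$

With $x'=\theta'/\theta_d$, the Hessian of $\phi$ is the quadratic form $y\mapsto\theta_d^{-1}D^2h(x')[y'-y_dx',\,y'-y_dx']$. It has rank at most $r$. After rescaling by $\lambda$, Theorem 3 of Section 5.4 gives

$$\int\langle a\rangle^\beta|F(a,s)|\,da\,ds\le C\lambda^{-1+r/2+\eta}.$$

The function $W(\cdot,\xi)$ in (6) has spectrum in $|\omega|\asymp\lambda\langle a\rangle$. Hence $\mathrm L_\beta$ increases its $L_1$ norm by at most $C(\lambda\langle a\rangle)^\beta$, and (2) proves the claim.

*Item 2.* We have

$$\hat g^0(k)=\frac{2\pi}\lambda\int\alpha(x',k_d/\lambda)e^{-i(k_dh(x')+k'\cdot x')}dx'.$$

This vanishes unless $|k_d|\asymp\lambda$. Stationary phase in $r$ variables on which $D^2h$ is nondegenerate gives $|\hat g^0|\le C\lambda^{-1-r/2}$, uniformly in $k'$, as in [10]. Therefore,

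$$\|g^0\|^*_{\beta,\infty}\le C\lambda^{-1-r/2}\int_{|\omega|\ge c\lambda}|\omega|^{-\beta}d\omega\le C\lambda^{-\beta-r/2}.$$

Since $\|g^0\|_2\le C\lambda^{-1/2}$, formula (3) gives $\|g^0\|^*_{\beta,2}\le C\lambda^{-\beta-d/2}$. Hölder's inequality interpolates between these two bounds. ∎

## 4 Changes of Variables

### 4.1 Rigidity Theorem

**Theorem 1 (Symmetries of the native spaces).** Let $d\ge2$ and $\gamma>1$.

1. If $p=1$, every symmetry of $\mathcal X_p^\gamma$ is affine.
2. If $1<p<2$ and $\gamma\ge2-d/q$, every symmetry is projective. In particular, it is affine when $U=\mathbb R^d$.
3. If $1<p<2$ and $\gamma<2-d/q$, the map $x\mapsto x+|x_1|e_d$ is a symmetry.
4. If $p=2$, every $C^\infty$ diffeomorphism is a symmetry.

*Proof.* Item 4 follows from Proposition 1. Items 1 and 3 are Propositions 3 and 4 of Section 5. We prove Item 2.

By Lemma 4, both $\Phi$ and $\Psi=\Phi^{-1}$ are locally Lipschitz, and their coordinates agree on balls with members of $\mathcal X_p^\gamma$. Choose a small ball $B\Subset U$ on which $\Phi$ is bi-Lipschitz, and a ball $B'\Subset\Phi(B)$. Call $x\in B$ *regular* if $\Phi$ is differentiable at $x$ and $x$ is a Lebesgue point of $D\Phi$. Almost every point of $B'$ is the image of a regular point.

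Fix a unit vector $e$ and a basis $\xi_1,\dots,\xi_{d-1}$ of $e^\perp$. On almost every chord $I$ of $B'$ parallel to $e$, almost every point has the form $\Phi(x)$ with $x$ regular. There, the derivative of $\Psi$ along $I$ is $m=D\Phi(x)^{-1}e$. It satisfies $|m|\ge c>0$ and is orthogonal to the independent vectors $D\Phi(x)^{\mathsf T}\xi_i$.

The chord $I$ lies in a hyperplane with normal $\xi_i$. By Proposition 2, the vector $D\Phi(x)^{\mathsf T}\xi_i$ therefore takes only finitely many directions along $I$. Hence $n=m/|m|$ has finite essential range on $I$.

Lemma 1, Fubini's theorem, and Fatou's lemma show that, for almost every $I$,

$$\liminf_{h\downarrow0}\frac1h\int_I|m(s+h)-m(s)|^pds=0.$$

Because $n$ has finite range, $|n(s+h)-n(s)|\le C_I|m(s+h)-m(s)|^p$ for almost all $s$ with $s,s+h\in I$. Along a sequence, the difference quotients of $n$ thus tend to zero in $L_{1,\mathrm{loc}}(I)$. So $n$ is constant, and $\Psi(I)$ lies in a line.

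By continuity, $\Psi$ sends every chord of $B'$ into a line. By (P), it is projective on $B'$, and by connectedness it is a single projective map on $V$. If $U=\mathbb R^d$, the denominator of $\Phi$ never vanishes and is therefore constant. ∎

### 4.2 Exact Loss of Regularity

**Theorem 2 (Loss under a smooth change of variables).** Let $\Phi:U\to V$ be a $C^\infty$ diffeomorphism of curvature rank $r$. Let $\beta,\gamma>1$ and $1\le p\le2$.

1. If $\gamma-\beta>r(1/p-1/2)$, then $\Phi$ operates from $\mathcal X_p^\gamma$ to $\mathcal X_p^\beta$.
2. If $\gamma-\beta<r(1/p-1/2)$, then it does not.

*Proof of Item 1.* Fix $\chi\in C_c^\infty(U)$ equal to 1 on a given ball. The function $\chi\cdot(f_1\circ\Phi)$ is a test function. For $\lambda\ge2$, formula (3) and the invariance of Sobolev spaces give

$$\|\chi\cdot(f_\lambda\circ\Phi)\|_{\beta,2}\le C\|f_\lambda\|_{H^{\beta+(d-1)/2}}\le C\lambda^{\beta-\gamma}\|w\|_2.\tag{8}$$

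For the other endpoint, write

$$\chi\cdot(f_\lambda\circ\Phi)=\lambda^{1-\gamma}\int\chi\,u^{(\lambda)}\big(\lambda(\xi\cdot\Phi-t)\big)\,dw(t,\xi).$$

Take a finite partition of unity on $\operatorname{supp}\chi\times\mathbb S^{d-1}$. After a rotation, we may then assume that $(x',\xi\cdot\Phi(x))$ is a coordinate system with range a box $\Omega\times J$, and that $\chi$ is supported in a fixed compact part of this box.

If $t\notin J$, then $|\xi\cdot\Phi-t|\ge c$ on the support of $\chi$, and the integrand is $O(\lambda^{-M})$ in $\mathcal S$ for every $M$. If $t\in J$, the level set $\{\xi\cdot\Phi=t\}$ is the graph of a function $h$ with $\operatorname{rank}D^2h\le r$. Item 1 of Lemma 3 then applies uniformly in $(t,\xi)$. Consequently,

$$\|\chi\cdot(f_\lambda\circ\Phi)\|_{\beta,1}\le C_\eta\lambda^{\beta-\gamma+r/2+\eta}\|w\|_1,\tag{9}$$

also when $w$ is a measure.

Apply the Riesz–Thorin theorem to $w\mapsto\mathrm{KRL}_\beta[\chi\cdot(f_\lambda\circ\Phi)]$. By (8) and (9), its norm on $L_p$ is at most $C_\eta\lambda^{\beta-\gamma+r(1/p-1/2)+\eta}$. This is summable over dyadic $\lambda$ for small $\eta$.

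*Proof of Item 2.* After rigid motions, we may assume that the rank $r$ is attained at $x_0$ by the hypersurface $\{\Phi_d=0\}$, that this hypersurface is a graph near $x_0$, and that $\Phi(x_0)=0$. Take

$$f(y)=v(y')u(\lambda y_d),\qquad g=\chi\,u(\lambda\Phi_d),$$

where $\chi\ge0$ has small support and $\chi(x_0)>0$. Then $\langle f\circ\Phi,g\rangle\ge c/\lambda$ for large $\lambda$.

Lemma 2 with $\varepsilon=\delta=1/\lambda$ gives $\|f\|_{\gamma,p}\le C\lambda^{\gamma+d-1-d/p}$. If $\Phi$ operates, then (4) and Item 2 of Lemma 3 imply

$$c\lambda^{-1}\le C\lambda^{\gamma-\beta-1-r(1/p-1/2)}.$$

Letting $\lambda\to\infty$ gives $\gamma-\beta\ge r(1/p-1/2)$. ∎

### 4.3 Connection with Supervised Learning

For a finite data set, let $\mathcal C(\mathbf x,\mathbf y)=\min\{\|f\|_{\gamma,p}:f(x_m)=y_m\text{ for all }m\}$ be the optimal regularization cost.

**Corollary 1.** Suppose that $p=1$, or that $1<p<2$ and $\gamma\ge2-d/q$. A bijection $\Phi$ of $\mathbb R^d$ satisfies $\mathcal C(\Phi(\mathbf x),\mathbf y)\asymp\mathcal C(\mathbf x,\mathbf y)$, uniformly over all finite data sets, if and only if it is affine.

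*Proof.* Affine maps are covered by Proposition 1. Conversely, fix $f\in\mathcal X_p^\gamma$. The sets

$$\{\tilde f:\ \|\tilde f\|_{\gamma,p}\le C\|f\|_{\gamma,p},\ \tilde f(x)=f(\Phi(x))\},\qquad x\in\mathbb R^d,$$

are weak\*-compact and have the finite intersection property. Hence $f\circ\Phi\in\mathcal X_p^\gamma$. The same holds for $\Phi^{-1}$, and Theorem 1 applies. ∎

### 4.4 Specific Configurations

For a coupling layer $\Phi(x)=x+h(x')e_d$, the preimage of a hyperplane is either a hyperplane or the graph of $-h$ plus an affine function. Thus $r(\Phi)=\max\operatorname{rank}D^2h$.

| Change of variables | Curvature rank | Critical loss at $p=1$ |
|---|---|---|
| Projective map | $0$ | $0$ |
| $x+(\tanh x_1+\dots+\tanh x_m)e_d$, with $m<d$ | $m$ | $m/2$ |
| $x+(x_1x_4^2+x_2x_4x_5+x_3x_5^2)e_6$ in $\mathbb R^6$ | $4$ | $2$ |
| Any nontrivial compactly supported diffeomorphism | $d-1$ | $(d-1)/2$ |

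The third row uses Perazzo's cubic. The kernel of its Hessian is generically spanned by $(x_5^2,-2x_4x_5,x_4^2,0,0)$. This direction has no continuous extension to $x_4=x_5=0$, so the factorization condition of [15] fails.

For the last row, choose a hyperplane $H=\{\xi\cdot x=t\}$ whose preimage contains a point with $\xi\cdot x>t$. That preimage coincides with $H$ outside a compact set. Maximize $\xi\cdot x+\eta|x|^2$ over its intersection with a large closed ball. For small $\eta>0$, the maximum is attained in the interior. There the hypersurface touches a sphere from inside, so all its principal curvatures are nonzero. An arbitrarily small local deformation thus incurs the largest possible loss.

## 5 Supporting Mathematical Results

### 5.1 Geometry of a Symmetry

**Lemma 4 (Automatic regularity).** If $\Phi$ operates from $\mathcal X_p^\gamma$ to itself, then it is locally Lipschitz, and its coordinates agree on each ball $B\Subset U$ with members of $\mathcal X_p^\gamma$.

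*Proof.* Since $f\circ\Phi$ is continuous for every test function $f$, the map $\Phi$ is continuous. Taking for $f$ a truncated coordinate function proves the second assertion. If $\rho_\gamma'\in L_q$, all members of $\mathcal X_p^\gamma$ are Lipschitz, and we are done.

Otherwise, $\gamma<2$ and $\gamma\le1+1/p$. Define

$$\varpi(|x-z|)=\sup_{\|f\|_{\gamma,p}\le1}|f(x)-f(z)|=\|\rho_\gamma(\xi\cdot x-t)-\rho_\gamma(\xi\cdot z-t)\|_q.$$

We have $-\rho_\gamma'(t)\asymp t^{\gamma-2}$ for small $t>0$, and $\rho_\gamma'$ decays exponentially. For small $h$, it follows that $\varpi(h)\asymp h^{\gamma-1/p}$ if $\gamma<1+1/p$, and $\varpi(h)\asymp h\log^{1/q}(1/h)$ if $\gamma=1+1/p$. In both cases, $\varpi(h)/h^{\gamma-1}$ is nondecreasing up to a constant factor.

Boundedness of the composition gives $\varpi(|\Phi(x)-\Phi(z)|)\le C_B\varpi(|x-z|)$. Hence $|\Phi(x)-\Phi(z)|\le C|x-z|$ for nearby $x,z\in B$. ∎

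The next result is a counterpart of the finiteness of slopes for Fourier multipliers with bounded powers [9]. Its proof uses the randomization argument of Marcinkiewicz and Zygmund. Wave packets placed along one hyperplane overlap in the Radon domain, whereas their pullbacks separate if the normals differ.

**Proposition 2 (Finitely many normals).** Let $1<p<2$. Suppose that $\Phi$ is bi-Lipschitz on $B$ and satisfies (4) with $\beta=\gamma$. Let $H$ be a hyperplane with normal $\xi_0$. Then $D\Phi(x)^{\mathsf T}\xi_0$ takes only finitely many directions as $x$ ranges over the regular points of $B\cap\Phi^{-1}(H)$.

*Proof.* We may assume that $H=\{y_d=0\}$. Let $x_1,\dots,x_N$ be regular points of $B\cap\Phi^{-1}(H)$ such that the vectors $D\Phi(x_j)^{\mathsf T}e_d$ are pairwise nonparallel. The constants $c$ and $C$ below do not depend on these points or on $N,\delta,\varepsilon$.

Let $E_j$ be the set of differentiability points $x$ with $|x-x_j|<\delta$ and $\|D\Phi(x)-D\Phi(x_j)\|<\eta$. Choose $\eta$, and then $\delta$, so small that the following hold.

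- The sets $E_j$ are disjoint, relatively compact in $B$, and satisfy $|E_j|\asymp\delta^d$.
- The angular supports in Lemma 2 for $A=D\Phi(x)$ are disjoint for points $x$ in different $E_j$.

For $x\in E=\bigcup E_j$ and $\varepsilon\le\delta$, define

$$f_x(y)=u_\delta\Big(\frac{y-\Phi(x)}\varepsilon\Big),\qquad g_x(z)=u_\delta\Big(\frac{D\Phi(x)(z-x)}\varepsilon\Big).$$

Let $\chi\in C_c^\infty(B)$ equal 1 near the closure of $E$. Differentiability and dominated convergence give

$$\lim_{\varepsilon\to0}\varepsilon^{-d}\int_E\langle f_x\circ\Phi,\chi g_x\rangle\,dx=\int_E\frac{\|u_\delta\|_2^2}{|\det D\Phi(x)|}\,dx\ge c\,\delta N.\tag{10}$$

Let $(\phi_l)$ be a real orthonormal basis of $L_2(E)$. Put $F_l=\int_E\phi_l(x)f_x\,dx$ and $G_l=\int_E\phi_l(x)\chi g_x\,dx$. Apply (4) to finite sums $\sum\pm F_l$ and $\sum\pm G_l$ with the same random signs, and take expectations. The inequalities of Hölder and Khintchine, followed by Parseval's identity, yield

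$$\int_E\langle f_x\circ\Phi,\chi g_x\rangle\,dx\le C\|Q_f\|_p\,\big(\|Q_g\|_q+O(\varepsilon^M)\big)\tag{11}$$

for every $M$, where

$$Q_f^2=\int_E|\mathrm{KRL}_\gamma f_x|^2dx,\qquad Q_g^2=\int_E|\mathrm{RL}_{-\gamma}g_x|^2dx.$$

The error term comes from $(1-\chi)g_x$, which is $O(\varepsilon^M)$ in $\mathcal S$, uniformly in $x$, for fixed $E$ and $\delta$.

Since $\Phi$ is bi-Lipschitz,

$$\int_{E_j}\big(1+|t-\xi\cdot\Phi(x)|/\varepsilon\big)^{-2}dx\le C\varepsilon\delta^{d-1},\tag{12}$$

and the same bound holds with $x$ in place of $\Phi(x)$.

On the support of $Q_f$, we have $|\xi'|\le C\delta$. Because every $\Phi(x_j)$ lies in $H$, this implies $|\xi\cdot\Phi(x)|\le C\delta$ for all $x\in E$. Lemma 2 and (12) then give

$$Q_f^2\le CN\varepsilon^{1-2\gamma}\delta^{1-d}(1+|t|/\delta)^{-2}\,\mathbf 1_{|\xi'|\le C\delta},$$

so that

$$\|Q_f\|_p\le CN^{1/2}\varepsilon^{1/2-\gamma}\delta^{(1-d)/2+d/p}.$$

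At a given $\xi$, at most one $E_j$ contributes to $Q_g$. Hence $\|Q_g\|_\infty^2\le C\varepsilon^{2\gamma+2d-1}\delta^{1-d}$. Integrating the bound of Lemma 2 shows that $\|Q_g\|_2^2\le CN\delta^d\,\varepsilon^{2\gamma+2d-1}\delta^{1-d}$. Therefore,

$$\|Q_g\|_q\le C(N\delta^d)^{1/q}\varepsilon^{\gamma+d-1/2}\delta^{(1-d)/2}.$$

Inserting both bounds into (11) and comparing with (10), we obtain $N\le CN^{1/2+1/q}$. Since $q>2$, this bounds $N$. ∎

### 5.2 The Total-Variation Case

Here we follow the idea of E and Wojtowytsch [5] that the singularities of a network extend along whole hyperplanes.

**Proposition 3.** Every symmetry of $\mathcal X_1^\gamma$ is affine.

*Proof.* Let $\tilde f\in\mathcal X_1^\gamma$ have the even measure $\mu$ as its density. For $\hat g\in C_c^\infty(\mathbb R^d\setminus\{0\})$, put $J_g(\xi)=\frac1{2\pi}\int|\omega|^{-\gamma}\hat g(\omega\xi)\,d\omega$. Fourier inversion gives

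$$\varepsilon^{1-\gamma}\!\int\tilde f(x+\varepsilon z)g(z)\,dz=\frac1{2\pi}\iint\frac{\hat g(-\omega\xi)\,e^{i\omega(\xi\cdot x-t)/\varepsilon}}{(\varepsilon^2+\omega^2)^{\gamma/2}}\,d\omega\,d\mu\ \xrightarrow[\varepsilon\to0]{}\ \int_{\{\xi\cdot x=t\}}J_g\,d\mu.\tag{13}$$

The limit follows from the Riemann–Lebesgue lemma and dominated convergence. Every smooth even function on the sphere is some $J_g$. Thus the germ of $\tilde f$ at $x$ determines $\mu$ on the set of hyperplanes through $x$.

Let $\rho^0$ be the multiple of $|t|^{\gamma-1}$ whose Fourier transform is $|\omega|^{-\gamma}$ away from 0. If $\gamma$ is an odd integer, use $t^{\gamma-1}\log|t|$ instead. Let $\zeta\in C_c^\infty(\mathbb R)$ equal 1 near 0. Then (M) applies to $\langle\omega\rangle^\gamma\widehat{\zeta\rho^0}$, so all ridges with profile $\zeta\rho^0$ belong to $\mathcal X_1^\gamma$.

Let $\Phi$ be bi-Lipschitz on a ball $B\Subset U$ and differentiable at $x\in B$. For a unit vector $\xi$, put $\varphi=\xi\cdot(\Phi-\Phi(x))$ and $n=\nabla\varphi(x)\ne0$. Choose $\tilde f$ equal to $(\zeta\rho^0)\circ\varphi$ on $B$.

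Since $\varphi(x+\varepsilon z)/\varepsilon\to n\cdot z$, the limit in (13) equals $|n|^{\gamma-1}J_g(n/|n|)$. In the logarithmic case there is an extra term with a factor $\log\varepsilon$. It tends to zero because $g$ annihilates polynomials and because $\varphi\in C^{1,1/2}$ when $\gamma\ge3$. Hence $\mu$ assigns mass $|n|^{\gamma-1}$ to the hyperplane $x+n^\perp$.

Suppose that $\varphi(z)\neq0$ at some $z\in B$ on this hyperplane. If the support of $\zeta$ is small, then $\tilde f$ vanishes near $z$, which contradicts (13) at $z$. So $\varphi$ vanishes on $B\cap(x+n^\perp)$.

Since $\xi$ is arbitrary, $\Phi(z)-\Phi(x)$ is parallel to $D\Phi(x)(z-x)$ for every $z\in B$. Chords through $x$ are therefore mapped into lines. Differentiability points are dense, so this holds for all chords, and $\Phi$ is projective by (P).

Finally, let $\ell$ be the denominator of $\Phi$. On $\{\varphi=0\}$, the quantity $|\nabla\varphi|$ is proportional to $1/|\ell|$. The mass of the atom can be computed at any point of this hyperplane in $B$, so $|\ell|$ is constant there. Any two points of $B$ lie on such a hyperplane. Thus $\ell$ is constant. ∎

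### 5.3 A Piecewise-Linear Symmetry

**Proposition 4.** If $p>1$ and $1<\gamma<2-d/q$, the mutually inverse maps $\Phi_\pm(x)=x\pm|x_1|e_d$ act boundedly on $\mathcal X_p^\gamma$.

*Proof.* The functions $F$ with $\hat F\in C_c^\infty(\{\theta_d\ne0\})$ are dense for the norm (7). For these, (5) gives $(\mathrm SF)\circ\Phi_\pm=\mathrm{ST}_\pm F$, where $\mathrm T_\pm$ has the multiplier

$$\cos\theta_1\pm i\operatorname{sign}(\theta_d)\sin|\theta_1|.$$

The integrals converge, since $\mathrm T_\pm F$ decays like $a_1^{-2}$ in $a_1$ and rapidly in the other variables. The operator $\mathrm T_\pm$ commutes with $|D_s|^\nu$. It therefore suffices to bound it in the norm $\|\langle a\rangle^\kappa F\|_p$ for $\kappa=\kappa_0,\kappa_\gamma$. The hypotheses give

$$-1<\kappa<2-1/p.$$

Unit shifts in $a_1$ and the Hilbert transform in $s$ are bounded in this norm. The multiplier $\sin|\theta_1|$ acts by convolution in $a_1$ with $\mathrm{p.v.}\,1/(\pi(1-a_1^2))$, and it is bounded on unweighted $L_p$. The part of the kernel in $|a_1|\le2$ is then bounded in the weighted norm too, because the weight is comparable at points a bounded distance apart.

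After conjugation by the weight, the rest of the kernel is at most

$$C\langle a_1-\tilde a_1\rangle^{-2}\big(\langle a\rangle/\langle\tilde a\rangle\big)^\kappa,$$

where $a$ and $\tilde a$ differ only in their first coordinate. If $|\kappa|<1$, this is bounded by the integrable convolution kernel $C\langle a_1-\tilde a_1\rangle^{|\kappa|-2}$.

If $\kappa\ge1$, use $\langle a\rangle/\langle\tilde a\rangle\le\max(1,\langle a_1\rangle/\langle\tilde a_1\rangle)$ and distinguish whether $\langle a_1\rangle\ge2\langle\tilde a_1\rangle$. The kernel is then at most

$$C\langle a_1-\tilde a_1\rangle^{-2}+C\langle a_1\rangle^{\kappa-2}\langle\tilde a_1\rangle^{-\kappa}.$$

The last term defines a bounded operator of rank one, since $(2-\kappa)p>1$ and $\kappa q>1$.

Convergence in $\mathcal X_p^\gamma$ implies uniform convergence, so the bound on the composition extends to the whole space. ∎

### 5.4 Oscillatory Integrals with Degenerate Hessian

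**Theorem 3 (Rank bound without factorization).** Let $\Omega\subset\mathbb R^n$ be open, let $b\in C_c^\infty(\Omega)$, and let $\phi\in C^\infty(\Omega)$ be real with $\operatorname{rank}D^2\phi\le r$ everywhere. For all $\eta>0$, $M\ge0$, and $\lambda\ge1$,

$$\int\langle k/\lambda\rangle^M\big|\widehat{be^{i\lambda\phi}}(k)\big|\,dk\le C\lambda^{r/2+\eta}.$$

The constant is uniform over bounded sets of such $b$ and $\phi$.

The proof shows that the Fourier transform is concentrated on a set of volume about $\lambda^r$. It uses the homological form of steepest descent [13] and a volume estimate in the spirit of Yomdin's quantitative Sard theorem [18]. Semialgebraic uniformity was applied to oscillatory integrals in a different way in [1]. The facts (A1)–(A4) are stated in the Appendix.

The first ingredient is a nonstationary-phase bound that requires no upper bound on the phase.

**Lemma 5 (Uniform nonstationary phase).** Let $P$ be a real polynomial of degree at most $D$ with $|\nabla P(z)|\ge T\ge4$ for all $z\in\mathbb C^n$ with $|z|\le3$. Let $b$ be smooth and supported in the real unit ball. Then, for every $N$,

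$$\Big|\int be^{iP}dx\Big|\le C(n,D,N)\,\|b\|_{C^{N+1}}\,T^{-N/2}.$$

*Proof.* Normalize $\|b\|_{C^{N+1}}=1$ and put $\varrho=T^{-1/2}$. Let $\Delta$ be the closed real ball of radius 2, and define

$$X=\{z:\ |z|\le3,\ |\operatorname{Im}z|\le\varrho,\ \operatorname{Im}P(z)\ge0\},$$

$$Y=\{z\in X:\ |\operatorname{Re}z|\ge1\ \text{ or }\ \operatorname{Im}P(z)\ge\sqrt T\}.$$

Move $\Delta$ for time $\varrho$ along the unit vector field $i\,\overline{\nabla P}/|\nabla P|$. Along this flow, $\operatorname{Im}P$ increases at rate at least $T$. The ball stays in $X$, its boundary stays in $Y$, and its final position lies in $Y$. Thus the class of $\Delta$ in $H_n(X,Y)$ is zero.

Triangulate $X$ compatibly with $Y$, $\Delta$, and $\partial\Delta$ as in (A3), taking $T$ and the coefficients of $P$ as parameters. Then

$$\Delta=\partial\Gamma+\Sigma$$

for simplicial chains $\Gamma$ in $X$ and $\Sigma$ in $Y$. Only finitely many combinatorial types occur, so the chains can be chosen with uniformly bounded coefficients. By (A2), their masses are at most $C(n,D)$.

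Extend $b$ by $\tilde b(x+iy)=\sum_{|\alpha|\le N}\partial^\alpha b(x)(iy)^\alpha/\alpha!$. Then $|\bar\partial\tilde b|\le C|y|^N$, and $\tilde b=0$ for $|x|\ge1$. The form $\Theta=\tilde be^{iP}dz_1\wedge\dots\wedge dz_n$ satisfies $|d\Theta|\le C\varrho^N$ on $X$ and $|\Theta|\le Ce^{-\sqrt T}$ on $Y$. By (A4),

$$\int_\Delta\Theta=\int_\Gamma d\Theta+\int_\Sigma\Theta=O(T^{-N/2}).\qquad∎$$

**Lemma 6 (Volume of the stationary set).** Let $P$ have degree at most $D$, and let $T,\Lambda\ge1$. Suppose that all minors of $D^2P$ are bounded by $\Lambda$ on the complex ball $|z|\le3$. Then the set

$$E=\mathbb R^n\cap\{\nabla P(z)+T\zeta:\ z,\zeta\in\mathbb C^n,\ |z|\le3,\ |\zeta|\le1\}$$

has Lebesgue measure at most $C(n,D)\,T^n\Lambda$.

*Proof.* Put $G(z,\zeta)=\nabla P(z)+T\zeta$. The complex $n\times n$ minors of $DG=[D^2P,\ T\,\mathrm{Id}]$ are bounded by $T^n\Lambda$.

By (A1), there is a semialgebraic map $\sigma:E\to\{|z|\le3,|\zeta|\le1\}$ with $G\circ\sigma=\mathrm{Id}$. It belongs to a family that depends only on $n$ and $D$, and it is $C^1$ on an open set $E'\subset E$ of full measure.

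On $E'$, we have $(DG\circ\sigma)\,D\sigma=\mathrm{Id}$. Each complex minor of $D\sigma$ is bounded by a constant times the real $n$-dimensional Jacobian $J_\sigma$. The Cauchy–Binet formula therefore gives $1\le CT^n\Lambda J_\sigma$. Since $\sigma$ is injective, the area formula and (A2) yield

$$|E|\le CT^n\Lambda\,\mathcal H^n(\sigma(E'))\le CT^n\Lambda.\qquad∎$$

*Proof of Theorem 3.* We may assume that $\lambda$ is large. Ordinary integration by parts shows that the region $|k|\ge C\lambda$ contributes $O(1)$, so we may also take $M=0$.

Put $T=\lambda^\eta$. Split $b$ into $O(T^n)$ pieces supported in balls of radius $1/T$, and rescale each ball to the unit ball. This leaves the $L_1$ norm of the Fourier transform unchanged. The rescaled amplitudes are bounded in $C^\infty$.

Choose $D$ with $\eta(D+1)\ge n$. Let $P$ be the Taylor polynomial of degree $D$ of the rescaled phase $z\mapsto\lambda\phi(\theta_0+z/T)$. The remainder is $O(\lambda^{1-n})$ in every $C^j$ norm, so it can be absorbed into the amplitude. The piece becomes $b_0e^{iP}$ with $b_0$ bounded in $C^\infty$.

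On the real unit ball, $D^2P$ has entries $O(\lambda)$ and differs by $O(\lambda^{1-n})$ from a matrix of rank at most $r$. Its minors of order $j\le r$ are $O(\lambda^r)$. Those of order $j>r$ are $O(\lambda^{j-1}\lambda^{1-n})=O(1)$. The minors are polynomials of bounded degree, so these bounds extend to the complex ball $|z|\le3$.

Lemma 6 gives $|E|\le CT^n\lambda^r$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int_E\big|\widehat{b_0e^{iP}}\big|\,dk\le CT^{n/2}\lambda^{r/2}.$$

If $k\notin E$, Lemma 5 applies to $P(z)-k\cdot z$ and bounds the Fourier transform by $C_NT^{-N/2}$. For large $N$, the set $\{|k|\le C\lambda\}\setminus E$ thus contributes $O(1)$. So does $\{|k|>C\lambda\}$, by ordinary integration by parts.

Summing over the pieces gives $C\lambda^{r/2+3n\eta/2}$, and $\eta>0$ is arbitrary. ∎

Theorem 3 also has a consequence for Fourier multipliers. Let $\phi$ be real, smooth away from 0, and homogeneous of degree one, with $\operatorname{rank}D^2\phi\le r$. Dyadic decomposition and interpolation with $L_2$ show that the high-frequency part of $e^{i\phi(k)}\langle k\rangle^{-\nu}$ is an $L_p$ multiplier whenever $\nu>r(1/p-1/2)$. This is the exponent of [15], without its endpoint and without the factorization condition.

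## Appendix: Semialgebraic Families

A semialgebraic family is the collection of fibers of one semialgebraic set over a parameter space. We use the following standard facts.

**(A1)** A semialgebraic family of surjections admits a semialgebraic family of sections. A semialgebraic map on $E\subset\mathbb R^n$ is $C^1$ on an open subset of $\mathbb R^n$ contained in $E$ whose complement in $E$ is null [4, Chapters 6 and 7].

**(A2)** The members of a semialgebraic family that have dimension at most $j$ and lie in a fixed ball have uniformly bounded Hausdorff measure $\mathcal H^j$ [18, Chapter 5].

**(A3)** Consider a semialgebraic family of compact sets with finitely many marked closed subsets. Its parameter space has a finite partition such that, on each part, the fibers and their marked subsets are triangulated by one fixed complex and fixed subcomplexes, with simplices that form semialgebraic families. This combines the triangulation theorem with Hardt's triviality theorem [3, Chapter 9].

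**(A4)** Stokes' formula holds for smooth forms and for simplicial chains of a semialgebraic triangulation of a compact set [6, Section 3].
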